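# Libraries of Ensembles for Symmetric Responsible AI Games: Sharp Thresholds at 1/4, 1/8, 1/12, …

Claude

*Autonomous unpublished manuscript*

## Abstract

Responsible AI (RAI) games train a randomized ensemble against the worst reweighting of $n$ samples within an uncertainty set. Changing the set means training again. We ask how many ensembles must be prepared in advance so that, for every permutation-invariant uncertainty set, one of them is within $\epsilon$ of the optimal empirical risk. For losses in $[0,1]$, fixed $\epsilon$, and the worst finite hypothesis class, we find an infinite sequence of sharp thresholds. For every integer $m\ge1$, $\Omega(\log^m n)$ ensembles are necessary if $\epsilon<1/(4m)$, and $o(\log^m n)$ suffice if $\epsilon>1/(4m)$. The lower bound already holds for the zero-one loss and $f$-divergence balls. A number of ensembles independent of $n$ suffices if $\epsilon>1/4$, and one ensemble suffices for all $n$ exactly when $\epsilon\ge1/e$. For games played with single predictors and real-valued losses, the exponent of $\log n$ is $(\ln2)/\epsilon+O(1)$ in place of $1/(4\epsilon)+O(1)$. The upper bounds are existence results.

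## 1 Introduction

A model that makes decisions about people is often judged by how it treats the worst-off part of a population, and there are many ways to say which part that is. Y. Gupta et al. (2023) collect many of them in *Responsible AI (RAI) games*. A learner picks a randomized ensemble, and an adversary reweights the $n$ training samples within an uncertainty set. Their algorithms solve one such game to accuracy $\epsilon$ in $O(\epsilon^{-2}\log n)$ rounds. They stress that the method is plug-and-play: a new requirement is met by changing the uncertainty set and running the algorithm again.

But how much of this can be done before the requirement is known? The party that trains and audits a model is often not the one that chooses its fairness criterion. A stronger form of plug-and-play would be a fixed *library* of ensembles containing an $\epsilon$-optimal one for whichever uncertainty set is chosen later. We study this for losses in $[0,1]$ and *symmetric* uncertainty sets, which treat all samples alike. These include empirical risk minimization, the worst case and soft margins, CVaR, all $f$-divergence balls, and their intersections.

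We determine how far the improvement can go. For fixed $\epsilon$, the worst-case library size grows as a power of $\log n$ whose exponent is within one of $1/(4\epsilon)$. The exponent reaches each integer $m\geq1$ at a sharp threshold, $\epsilon=1/(4m)$. In particular, no library of size independent of $n$ guarantees an error below $1/4$, even for binary classification and $f$-divergence balls. Table 1 summarizes the results.

| Number of ensembles | Infimum of the errors that can be guaranteed |
|---|---|
| one | $1/e$ |
| bounded independently of $n$ | $1/4$ |
| $o(\log^m n)$, for an integer $m\ge1$ | $1/(4m)$ |

*Table 1: Serving all symmetric RAI games on $n$ samples, with losses in $[0,1]$.*

The lower bound uses hypotheses whose sorted losses fall in $2m$ steps, coupled in mirrored pairs. The main difficulty is to show that no other arrangement of steps gives an exponent above $1/(4\epsilon)$. We do this by revealing the positions of the steps bit by bit, at speeds chosen by linear programming duality. We also find the leading constant for libraries of single predictors, which is $\ln 2$ in place of $1/4$.

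## 2 Problem Setup and Background

We have $n\ge2$ samples and a finite hypothesis set $H$. Each $h\in H$ has a loss vector $\ell_h\in[0,1]^n$. Under the zero-one loss, $\ell_h\in\{0,1\}^n$, and every set of such vectors arises from binary classifiers on $n$ distinct inputs. A randomized ensemble is a distribution $Q\in\Delta_H$, with loss vector $\ell_Q=\mathbb E_{h\sim Q}\ell_h$. Its RAI risk for a nonempty compact convex set $W\subseteq\Delta_n$ is
$$R_W(Q)=\max_{w\in W}\langle w,\ell_Q\rangle .$$
We call $Q$ *$\epsilon$-optimal* for $W$ if $R_W(Q)\le\min_{Q'}R_W(Q')+\epsilon$.

The set $W$ is *symmetric* if it is invariant under permutations of the samples. An *$f$-divergence ball* is a set $\{w\in\Delta_n:\frac1n\sum_if(nw_i)\le v\}$, where $f$ is convex, $f(1)=0$ and $v\ge0$. We write $C_Q(k)$ for the mean of the $k$ largest entries of $\ell_Q$. This is the CVaR at level $k/n$, and it is the risk of the ball with $f(r)=(r-n/k)_+$ and $v=0$.

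All bounds on library sizes are for $n\to\infty$ with the other parameters fixed. Implied constants may depend on those parameters, but never on $H$.

### 2.1 Related Work

**Portfolios.** A library is an additive version of a *portfolio* in combinatorial optimization. Goel and Meyerson (2006) reduce simultaneous approximation of symmetric objectives to top-$k$ sums. Building on Chakrabarty and Swamy (2019), S. Gupta et al. (2023) give $(1+\epsilon)$-approximate portfolios of size $n^{O(1/\epsilon)}$ for all symmetric monotone norms. This is the closest earlier result, and it yields libraries of that size. Their lower bound of $n^{\Omega(1/\log\log n)}$ concerns ratios and does not apply to additive error on bounded losses. Kim et al. (2025) construct portfolios for the one-parameter family of $p$-means.

**Approximate Pareto sets.** Rounding objectives to a grid is a standard way to summarize trade-offs (Papadimitriou and Yannakakis, 2000). Here it gives the exponent $\lceil2/\epsilon\rceil$ (Section 3.1). Diakonikolas and Yannakakis (2008) study summaries whose members may be mixed afterwards. We consider that variant in Proposition 4.

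**Randomization in robust classification.** Under the zero-one loss, the empirical risk minimizer is the best *single* predictor for every $f$-divergence ball (Hu et al., 2018). Randomized ensembles can do better (Zhai et al., 2021). Our lower bound quantifies how strongly the best ensemble then depends on the divergence.

**Tools.** We use the representation of symmetric risks by mixtures of CVaRs (Kusuoka, 2001), the projection inequality for weak antichains (Engel et al., 2020), and the box covering theorem of Bárány and Lehel (1987). Proposition 4 adapts the moment-curve construction associated with Gale (1956). The constant $1/e$ comes from the same calculation as the minimax regret of posted pricing (Bergemann and Schlag, 2008).

## 3 RAI Libraries

**Definition 1 (Ensemble Libraries)** An *$\epsilon$-library* is a set $\mathcal L\subseteq\Delta_H$ that contains an $\epsilon$-optimal ensemble for every symmetric $W$. Let $N(n,\epsilon)$ be the least $M$ such that every instance on $n$ samples has an $\epsilon$-library of size at most $M$.

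**Definition 2 (Single Predictor Libraries)** Let $N_1(n,\epsilon)$ be the least $M$ such that every instance on $n$ samples has a set $\mathcal L\subseteq H$ of size at most $M$ with $\min_{h\in\mathcal L}R_W(h)\le\min_{h\in H}R_W(h)+\epsilon$ for every symmetric $W$.

### 3.1 Going from Risks to Staircases

A symmetric risk depends only on the curve $k\mapsto C_Q(k)$, which changes slowly in $\log k$. We can therefore replace each ensemble by a step function on $O(\log n)$ scales.

**Definition 3 (Staircases)** A *$(D,B)$-staircase* is an integer vector $t$ with $2^B>t_1\ge\dots\ge t_D\ge0$. Its profile is
$$\phi_t(s)=\tfrac1D\,|\{j:t_j\ge s\}|,\qquad s=1,2,\dots$$
A *mixture* of a family $\mathcal F$ of staircases is a convex combination $\psi$ of their profiles. It *$\eta$-covers* $t$ if $\psi(s)\le\phi_t(s)+\eta$ for all $s$.

**Proposition 1** *For each integer $D\ge1$ there are $B$ with $2^B\le2+2D\ln n$ and a map $Q\mapsto t(Q)$ into $(D,B)$-staircases with the following property. For every symmetric $W$ there is a set $M_W$ of distributions on the positive integers such that $\rho_W(\phi)=\max_{\mu\in M_W}\mathbb E_\mu\phi$ satisfies*
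$$R_W(Q)\ge\rho_W(\phi_{t(Q)})-\tfrac1D,\qquad R_W\Big(\sum_i\lambda_iQ_i\Big)\le\rho_W\Big(\sum_i\lambda_i\phi_{t(Q_i)}\Big)+\tfrac1D$$
*for every ensemble $Q$ and every convex combination of ensembles $Q_i$.*

See Appendix B for the proof. Choose one ensemble for each staircase in $\mathcal F=\{t(Q):Q\in\Delta_H\}$. Every mixture of $\mathcal F$ then corresponds to an ensemble, and the two inequalities give the following.

**Corollary 2** *If $M$ mixtures of this family $\mathcal F$ together $\eta$-cover all its members, then there is an $(\eta+2/D)$-library of size at most $M$.*

Letting each staircase cover itself already gives $N(n,\epsilon)=O((\log n)^{\lceil2/\epsilon\rceil})$.

## 4 Ensemble Libraries

### 4.1 Lower Bounds

**Theorem 3** *Let $m\ge1$ be an integer and $0<\epsilon<1/(4m)$. Then $N(n,\epsilon)=\Omega(\log^mn)$. This holds even for the zero-one loss, and even if the library need only serve $f$-divergence balls.*

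The construction has $2m$ steps of height $1/(2m)$, each with $\Theta(\log n)$ possible positions. The $j$-th step from the top is paired with the $j$-th from the bottom, so that moving one earlier moves the other later. An adversary who splits its weight between the two gains $1/(4m)$ against any hypothesis that places this pair differently from the target. All pairs have the same average height, so one divergence ball can test all $m$ of them.

One might hope to do much better by storing base predictors and choosing their weights after $W$ is known. In view of Theorem 5 below, this can at best halve the leading term of the exponent.

**Proposition 4** *Let $m\ge1$ be an integer and $0<\epsilon<1/(16m)$. There are zero-one instances in which any set of ensembles whose convex hull contains an $\epsilon$-optimal ensemble for every $f$-divergence ball has $\Omega(\log^{2m+1}n)$ members.*

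See Appendix C for both proofs.

### 4.2 Upper Bounds

**Theorem 5** *For all fixed $\epsilon,\delta>0$, we have $N(n,\epsilon)=O\big((\log n)^{1/(4\epsilon)+\delta}\big)$.*

The proof is in Appendix D, and we outline it here. Suppose that we know the leading bits of the positions of the steps. Steps with the same known prefix form a cluster. A cluster of total height $c$ causes error at most $\epsilon$ if a random member of the mixture places it earlier with probability at least $\theta=1-\epsilon/c$.

If some mixture achieves this for all clusters, we stop. Otherwise, duality gives each cluster a weight, and we reveal further bits of each cluster in proportion to its weight. An antichain inequality shows that these bits can be compressed to about $\theta$ bits each. Finally,
$$1-\frac\epsilon c\le\frac c{4\epsilon},\tag{1}$$
and the heights sum to at most one. Equality in (1) holds at $c=2\epsilon$, which matches the step height in Theorem 3.

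**Corollary 6 (Sharp Thresholds)** *For every integer $m\ge1$ and fixed $\epsilon>0$,*
$$N(n,\epsilon)=\Omega(\log^mn)\ \text{ if }\ \epsilon<\tfrac1{4m},\qquad N(n,\epsilon)=o(\log^mn)\ \text{ if }\ \epsilon>\tfrac1{4m}.$$

### 4.3 Libraries of Bounded Size

Above the first threshold, the dependence on $n$ disappears.

**Theorem 7** *(a) If $\epsilon>1/4$, then $\sup_nN(n,\epsilon)<\infty$.*

*(b) $N(n,\epsilon)=1$ for all $n$ if and only if $\epsilon\ge1/e$. The condition is necessary even for the zero-one loss and CVaR sets alone.*

See Appendix E for the proof.

## 5 Single Predictor Libraries

Under the zero-one loss, every symmetric risk of a single predictor is a nondecreasing function of its number of errors, so one predictor suffices. With real-valued losses and small $\epsilon$, single predictor games need larger libraries than ensemble games.

**Theorem 8** *For losses in $[0,1]$ and every fixed $\epsilon\in(0,1)$,*
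$$N_1(n,\epsilon)=\Omega\big((\log n)^{(\ln2)/\epsilon-4}\big)\qquad\text{and}\qquad N_1(n,\epsilon)=O\big((\log n)^{(\ln2)/\epsilon+3}\big).$$

In a game of value $v$, the adversary can put weight at most $\min\{v/z,(1-v)/(1-z)\}$ on a scale where the optimal predictor has loss $z$. The integral of this weight over $z$ is the binary entropy of $v$, whose maximum is $\ln2$. See Appendix F for the proof.

## 6 Conclusion

Each RAI game can be solved with a small ensemble, but preparing for all symmetric games has a cost that depends sharply on the accuracy. The worst-case library size is bounded above error $1/4$, and its exponent in $\log n$ reaches successive integers at $1/4,1/8,1/12,\dots$. Binary classification with $f$-divergence balls already exhibits all these thresholds.

## A Limitations

- We do not decide what happens exactly at $\epsilon=1/(4m)$. In general we place the exponent in $[\lceil1/(4\epsilon)\rceil-1,\ 1/(4\epsilon)]$. We leave open whether it equals $\lfloor1/(4\epsilon)\rfloor$ between consecutive thresholds.
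- When stored ensembles may be mixed after $W$ is known, the leading constant is only shown to lie between $1/8$ and $1/4$.
- The upper bounds are existence results, and their constants grow rapidly as $\epsilon\to0$.
- All risks are empirical. Uncertainty sets that distinguish named groups are not covered.
- Theorem 3 uses piecewise linear divergences fitted to the instance. Small families can be much easier: CVaR at all levels needs only $\lceil1/\epsilon\rceil$ ensembles (Appendix E.2).

## B Staircases (Proof of Proposition 1)

Let $w_1\ge\dots\ge w_n$ be a probability vector and put $w_{n+1}=0$. The numbers $\nu_k=k(w_k-w_{k+1})$ form a distribution on $[n]$. The inner product of $w$ with the decreasing rearrangement of $\ell_Q$ is $\sum_k\nu_kC_Q(k)$. By the rearrangement inequality,
$$R_W(Q)=\max_\nu\sum_k\nu_kC_Q(k),\tag{2}$$
where $\nu$ ranges over the distributions obtained from the sorted members of $W$. Each $C_Q(k)$ is convex in $Q$ and nonincreasing in $k$.

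Let $s(k)=1+\lfloor D\ln k\rfloor$, and let $B$ be least with $2^B>s(n)$. For $1\le s\le s(n)$, let $k(s)$ be the least $k$ with $s(k)\ge s$. Define $\phi(s)=\lfloor D\,C_Q(k(s))\rfloor/D$, and put $\phi(s)=0$ for $s>s(n)$. This is the profile of the staircase $t(Q)$ with $t_j=|\{s:\phi(s)\ge j/D\}|$.

Given $k$, the number $k'=k(s(k))$ satisfies $ke^{-1/D}<k'\le k$. Since $kC_Q(k)\ge k'C_Q(k')$, we get $0\le C_Q(k')-C_Q(k)\le1/D$. Hence
$$|C_Q(k)-\phi_{t(Q)}(s(k))|\le1/D .$$
Let $M_W$ consist of the images of the distributions $\nu$ under $k\mapsto s(k)$. Both inequalities now follow from (2) and the convexity of $C_Q(k)$. ∎

## C Lower Bounds

### C.1 The Construction

Fix integers $d,K\ge2$ and step heights $a_1,\dots,a_d>0$ with sum one. Put $k_s=dK^s$, and let $u_s$ be the uniform distribution on the first $k_s$ samples. For large $n$, let $b$ be the largest integer with $k_{db+1}\le n$, so that $b=\Theta(\log n)$.

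For $x\in[b]^d$, let $\tau_j(x)=(j-1)b+x_j$. Define a loss vector and a step function by
$$p_x(i)=\sum_ja_j\,\mathbb I[i\le k_{\tau_j(x)}],\qquad g_x(s)=\sum_ja_j\,\mathbb I[s\le\tau_j(x)],$$
for $i\in[n]$ and $s\in[db+1]$. The steps occupy disjoint ranges of positions. Therefore, for all $x,x'$,
$$g_{x'}(\tau_j(x)+1)=\sum_{l>j}a_l+a_j\,\mathbb I[x'_j>x_j].\tag{3}$$

**Lemma 9** *For every $x$ and $v\ge0$ there is an $f$-divergence ball $W_{x,v}$ with the following properties.*

1. *$\langle w,p_x\rangle\le v+1/K$ for all $w\in W_{x,v}$.*
2. *If $\mu$ is a distribution on $[db+1]$ with $\mathbb E_\mu g_x\le v$, then $w=\sum_s\mu_su_s$ lies in $W_{x,v}$. Moreover, $\langle w,p_{x'}\rangle\ge\mathbb E_\mu g_{x'}$ for all $x'$.*

*Proof.* Write $\tau_j=\tau_j(x)$ and take $f(r)=\sum_ja_j(r-n/k_{\tau_j+1})_+$. This function is convex and $f(1)=0$. Its divergence is
$$G(w)=\sum_ja_j\sum_i(w_i-1/k_{\tau_j+1})_+ .$$
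Let $W_{x,v}=\{w:G(w)\le v\}$. For each $j$,
$$\sum_{i\le k_{\tau_j}}w_i\le\frac1K+\sum_i(w_i-1/k_{\tau_j+1})_+ .$$
Averaging with weights $a_j$ proves the first claim.

For $w=u_s$, the $j$-th inner sum in $G$ is at most one, and it vanishes when $s>\tau_j$. So $G(u_s)\le g_x(s)$, and convexity of $G$ gives the membership in the second claim. Finally, $p_{x'}(i)\ge g_{x'}(s)$ for all $i\le k_s$, so $\langle u_s,p_{x'}\rangle\ge g_{x'}(s)$. ∎

**Zero-one losses.** Divide the samples into consecutive runs of $d$. Suppose that a vector $p$ is a constant multiple of $1/d$ on each run and vanishes on any leftover samples. This holds for $p_x$ when all $a_j=1/d$.

We replace $p$ by $d$ zero-one vectors. On a run where $p=l/d$, the $r$-th vector has its ones on the first $l$ positions, shifted cyclically by $r$. These vectors average to $p$, and each has the same inner product as $p$ with every $u_s$. Let $H_x$ be the hypotheses obtained from $p_x$. The run sums determine $x$, so the sets $H_x$ are disjoint.

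### C.2 Proof of Theorem 3

Take $d=2m$, $a_j=1/d$ and $v=(d-1)/(2d)$. Choose $K$ so that $\gamma=1-4m(\epsilon+1/K)>0$. Let
$$X=\{x\in[b]^d:x_j+x_{d+1-j}=b+1\text{ for all }j\},\qquad H=\bigcup_{x\in X}H_x .$$
Then $|X|=b^m$. An ensemble $Q$ induces a distribution on the index $x'\in X$ of its hypothesis.

Fix $x\in X$. The uniform ensemble on $H_x$ shows that the game on $W_{x,v}$ has value at most $v+1/K$. For $j\le m$, let $\mu^j$ be uniform on $\tau_j(x)+1$ and $\tau_{d+1-j}(x)+1$. By (3),
$$\mathbb E_{\mu^j}g_{x'}=\frac{(d-j)+(j-1)+\mathbb I[x'_j>x_j]+\mathbb I[x'_j<x_j]}{2d}=v+\frac{\mathbb I[x'_j\ne x_j]}{4m}.$$
In particular $\mathbb E_{\mu^j}g_x=v$, so Lemma 9 gives
$$R_{W_{x,v}}(Q)\ge v+\frac{\mathbb P_Q[x'_j\ne x_j]}{4m}.$$
If $Q$ is $\epsilon$-optimal for $W_{x,v}$, it follows that $\mathbb P_Q[x'_j=x_j]\ge\gamma$ for every $j\le m$. For a given $Q$ and $j$, at most $1/\gamma$ values of $x_j$ have this property. So one ensemble serves at most $\gamma^{-m}$ indices $x$, and a library has at least $(\gamma b)^m$ members. ∎

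### C.3 Proof of Proposition 4

Take $d=4m$, $a_j=1/d$ and $v=(d-1)/(2d)$. Choose $K$ so that $\gamma=1-16m(\epsilon+1/K)>0$. Each of the $2m-1$ moments $\sum_jx_jj^r$, for $0\le r\le2m-2$, takes $O(b)$ values on $[b]^d$. So all of them are constant on some set $X$ of size $\Omega(b^{2m+1})$.

For distinct $x,x'\in X$, we claim that $J=\{j:x'_j>x_j\}$ has at least $m$ elements. Otherwise $P(j)=\prod_{l\in J}(j-l)^2$ has degree at most $2m-2$, so $\sum_j(x'_j-x_j)P(j)=0$. This forces $x'_j=x_j$ outside $J$. The coordinate sums are equal, so $J$ is empty and $x'=x$, a contradiction.

Let $H=\bigcup_{x\in X}H_x$. Given $x$, let $\mu$ be uniform on the $d$ points $\tau_j(x)+1$. By (3), $\mathbb E_\mu g_x=v$, while $\mathbb E_\mu g_{x'}\ge v+m/d^2=v+1/(16m)$ for $x'\ne x$. By Lemma 9, an $\epsilon$-optimal ensemble for $W_{x,v}$ gives $H_x$ mass at least $\gamma$. If it is a convex combination of stored ensembles, then one of them also does. Each stored ensemble does so for at most $1/\gamma$ indices $x$, so there are at least $\gamma|X|$ of them. ∎

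## D Upper Bounds

### D.1 Improvement or Compression

The first lemma iterates the projection inequality of Engel et al. (2020), whose short proof we include. Write $\mathcal A_I$ for the projection of $\mathcal A$ onto the coordinates in $I$. For nonempty $\mathcal A$, we have $|\mathcal A_\emptyset|=1$.

**Lemma 10** *Let $\mathcal A$ be a nonempty finite subset of a product of $d$ totally ordered sets. There are $I\subseteq[d]$ and $a,a'\in\mathcal A$ such that $a'_i<a_i$ for all $i\in I$ and $|\mathcal A|\le d!\,|\mathcal A_I|$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. If one point is strictly below another in every coordinate, take $I=[d]$.

Otherwise put $\mathcal A^0=\mathcal A$. Obtain $\mathcal A^i$ from $\mathcal A^{i-1}$ by deleting the lowest point on each line parallel to axis $i$. This deletes at most $|\mathcal A_{[d]\setminus\{i\}}|$ points. From any point of $\mathcal A^i$, we can lower coordinate $i$ alone and reach a point of $\mathcal A^{i-1}$. A point of $\mathcal A^d$ would thus lie strictly above a point of $\mathcal A$ in every coordinate, so $\mathcal A^d$ is empty. Hence $|\mathcal A|\le d\,|\mathcal A_{[d]\setminus\{i\}}|$ for some $i$. Apply the induction hypothesis to this projection. ∎

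Now let $d\ge1$, let $\mathcal A$ be a set of $d$-tuples of $T$-bit strings, and let $\theta\in[0,1]^d$. Strings are ordered lexicographically. Call $a\in\mathcal A$ *improvable* if some distribution of $a'\in\mathcal A$ satisfies $\mathbb P[a'_i<a_i]\ge\theta_i$ for every $i$. For $q\in\{0,\dots,T\}^d$, the *truncation* $a|q$ keeps the first $q_i$ bits of each $a_i$.

**Lemma 11** *The points that are not improvable can be partitioned into classes $\mathcal A(q)$, indexed by the $q\in\{0,\dots,T\}^d$ with $\max_iq_i=T$, such that*
$$\big|\{a|q:a\in\mathcal A(q)\}\big|\le d!\;2^{\,d+\langle\theta,q\rangle}.$$

*Proof.* Suppose that $a$ is not improvable. By the minimax theorem there is $y\ge0$, which we scale so that $\max_iy_i=1$, with
$$\sum_{i:\,a'_i<a_i}y_i<\langle\theta,y\rangle\qquad\text{for all }a'\in\mathcal A .$$
Put $a$ in the class with $q_i=\lfloor Ty_i\rfloor$. Then
$$\sum_{i:\,a'_i<a_i}q_i\le\langle\theta,q\rangle+d\qquad\text{for all }a'\in\mathcal A .\tag{4}$$

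Apply Lemma 10 to the set of truncations of a nonempty class $\mathcal A(q)$. A strict inequality between prefixes of equal length implies the same inequality between the full strings. So (4) bounds $\sum_{i\in I}q_i$ for the resulting set $I$. The projection onto $I$ has at most $2^{\sum_{i\in I}q_i}$ points, and the claim follows. ∎

### D.2 Covering Staircases

**Proposition 12** *Let $\eta,\delta>0$ and $\kappa=1/(4\eta)+\delta$. Every family $\mathcal F$ of $(D,B)$-staircases can be $\eta$-covered by at most $C\,2^{\kappa B}$ of its mixtures, where $C$ depends only on $D$ and $\delta$.*

*Proof.* Choose $T\ge1$ so that
$$(T+1)^D\,D!\;2^D\,2^{-\delta T/D}\le\tfrac12,\tag{5}$$
and put $\Lambda=2^{DT+2}$. Write each $t_j$ with $B$ bits, most significant first.

A *state* $\sigma$ is a list of binary strings $\sigma_1,\dots,\sigma_D$ of length at most $B$, none of which is a proper prefix of another. Its *cell* $\mathcal F_\sigma$ consists of the $t\in\mathcal F$ in which every $t_j$ begins with $\sigma_j$. A *cluster* is a maximal set of indices with the same string. It is *closed* if that string has length $B$, and *open* otherwise. The integers that begin with a given string form a dyadic interval, and distinct clusters have disjoint intervals.

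Let $\chi(\sigma)\le2D$ be the number of clusters plus the number of closed clusters. Define
$$U(\sigma)=\frac1D\sum_j(B-|\sigma_j|),\qquad\Psi(\sigma)=\Lambda^{2D+1-\chi(\sigma)}\,2^{\kappa U(\sigma)}\ge\Lambda .$$
We show by induction on the integer $DU(\sigma)$ that at most $\Psi(\sigma)$ mixtures cover $\mathcal F_\sigma$. The state with all strings empty then gives the proposition.

If $U(\sigma)=0$, the cell has at most one member, which covers itself. Otherwise number the open clusters $1,\dots,d$, and let $c_i$ be the size of cluster $i$ divided by $D$. Call $t\in\mathcal F_\sigma$ *regular* if, in every open cluster, more than $T$ bits remain and all the $t_j$ agree on the next $T$ bits. For regular $t$, let $a(t)$ be the $d$-tuple of these $T$-bit strings. Let $\mathcal A$ be the set of all such tuples, and put $\theta_i=(1-\eta/c_i)_+$. We cover three kinds of staircases separately.

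**Irregular staircases.** Extend each open string by the next $T$ bits of $t_j$, or by all remaining bits if there are fewer. This gives one of at most $2^{DT}$ states. In each of them $U$ is smaller, and $\chi$ is larger because a cluster has split or closed. By induction, at most $2^{DT}\Psi(\sigma)/\Lambda=\Psi(\sigma)/4$ mixtures cover their cells.

**Regular staircases with $a(t)$ improvable.** Fix an improvable $a$ and a distribution of $a'$ that witnesses this. For each $a'$, pick a regular $t'\in\mathcal F_\sigma$ with $a(t')=a'$, and let $\psi=\mathbb E\,\phi_{t'}$. For any regular $t$ with $a(t)=a$ and any $s$,
$$\phi_{t'}(s)-\phi_t(s)=\frac1D\sum_j\big(\mathbb I[t'_j\ge s]-\mathbb I[t_j\ge s]\big).$$
The $j$-th term vanishes unless $j$ belongs to an open cluster whose interval contains $s$. There is at most one such cluster, say $i$. Its contribution is at most $c_i$, and is nonpositive when $a'_i<a_i$. Hence
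$$\psi(s)-\phi_t(s)\le c_i(1-\theta_i)\le\eta .$$
So one mixture per improvable $a$ suffices, for a total of at most $2^{DT}\le\Psi(\sigma)/4$.

**The remaining staircases.** Apply Lemma 11. If $a(t)\in\mathcal A(q)$, extend the string of each open cluster $i$ by the first $q_i$ bits of $a_i(t)$. The new state has the same $\chi$, and $U$ drops by $\langle c,q\rangle\ge T/D$. Inequality (1), with $\eta$ in place of $\epsilon$, gives $\theta_i\le c_i/(4\eta)$. Therefore
$$\kappa\langle c,q\rangle\ge\langle\theta,q\rangle+\delta T/D .$$
By induction, Lemma 11 and (5), the number of mixtures needed for all these states is at most
$$\sum_qd!\;2^{\,d+\langle\theta,q\rangle}\,2^{-\kappa\langle c,q\rangle}\,\Psi(\sigma)\le\Psi(\sigma)/2 .$$

The three counts sum to at most $\Psi(\sigma)$. ∎

### D.3 Proof of Theorem 5

Choose $\eta\in(0,\epsilon)$ with $1/(4\eta)\le1/(4\epsilon)+\delta/2$, and an integer $D\ge2/(\epsilon-\eta)$. Apply Proposition 12, with $\delta/2$ in place of $\delta$, to $\{t(Q):Q\in\Delta_H\}$. Since $2^B=O(\log n)$, Corollary 2 gives the result. ∎

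## E Libraries of Bounded Size (Proof of Theorem 7)

### E.1 Error above 1/4

We use the following theorem of Bárány and Lehel (1987). For every $D$ there is a constant $c(D)$ such that each finite $\mathcal F\subset\mathbb R^D$ has a subset $\mathcal S$ of at most $c(D)$ points with this property: every $t\in\mathcal F$ lies in the smallest closed axis-parallel box containing some $t',t''\in\mathcal S$.

Apply it to $\mathcal F=\{t(Q):Q\in\Delta_H\}$ with $D\ge2/(\epsilon-1/4)$. Write $\phi',\phi''$ for the profiles of $t',t''$. We have $\phi_t(s)\ge j/D$ exactly when $t_j\ge s$. Thus $t_j\ge\min\{t'_j,t''_j\}$ for all $j$ implies $\phi_t\ge\min\{\phi',\phi''\}$.

If $\phi'=\phi''$, this profile covers $t$. Otherwise let $\alpha=\max(\phi'-\phi'')$ and $\beta=\max(\phi''-\phi')$, attained at $s_1$ and $s_2$. Both are nonnegative because profiles eventually vanish. By symmetry assume $s_1\le s_2$. Then
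$$\alpha+\beta=\big(\phi'(s_1)-\phi'(s_2)\big)-\big(\phi''(s_1)-\phi''(s_2)\big)\le1 .$$
The mixture $(\beta\phi'+\alpha\phi'')/(\alpha+\beta)$ exceeds $\min\{\phi',\phi''\}$ by at most $\alpha\beta/(\alpha+\beta)\le1/4$. So $c(D)^2$ mixtures $1/4$-cover $\mathcal F$, and Corollary 2 proves (a).

### E.2 One Ensemble

**Sufficiency.** Let $v_k=\min_QC_Q(k)$. For $y\ge0$, let $Q_y$ be a fixed minimizer of $C_Q(k)$ for the least $k$ with $v_k\le y$. If there is no such $k$, use any fixed ensemble. Then $C_{Q_y}(k)\le y$ whenever $v_k\le y$. Taking $y=\epsilon,2\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon$ gives the CVaR library mentioned in Appendix A.

Let $\bar Q$ be the average of $Q_y$ under the probability density $1/(1-y)$ on $[0,1-1/e]$. By convexity and the bound $C_{Q_y}(k)\le1$,
$$C_{\bar Q}(k)\le1-(1-1/e-v_k)_+\le v_k+1/e\qquad\text{for every }k.$$
By (2), $\bar Q$ is $1/e$-optimal for every symmetric $W$.

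**Necessity.** Let $\epsilon<1/e$, and choose $K$ with $\eta=\epsilon+1/K<1/e$. Use $k_s$ and $u_s$ from Appendix C.1, with $n=k_d$. For $j\in[d]$, define
$$p_j(i)=1-\tfrac jd\,\mathbb I[i>k_{j-1}],$$
and realize $p_j$ by zero-one vectors as before. The mean of the $k_j$ largest entries of $p_j$ is at most $1-j/d+1/K$.

Suppose that $Q$ is $\epsilon$-optimal for every CVaR level. Let $\lambda_l$ be its mass on the hypotheses obtained from $p_l$, and put $G_j=\sum_{l\le j}\lambda_l\,l/d$. Since $C_Q(k_j)\ge\langle u_j,\ell_Q\rangle\ge1-G_j$, we get $G_j\ge(j/d-\eta)_+$. Summation by parts gives
$$1=\sum_l\lambda_l=G_d+\sum_{l<d}\frac{d\,G_l}{l(l+1)}\ge1-\eta+\sum_{l<d}\frac{d\,(l/d-\eta)_+}{l(l+1)} .$$
As $d\to\infty$, the right side tends to $1-\eta+\int_\eta^1(z-\eta)z^{-2}\,dz=\ln(1/\eta)>1$. This is a contradiction for large $d$. ∎

## F Single Predictor Libraries (Proof of Theorem 8)

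### F.1 Lower Bound

The claim is trivial for $\epsilon\ge1/4$, so take $\epsilon<\eta<1/4$. Put $z_0=0$ and
$$z_{i+1}=z_i+2\eta\max\{z_i,1-z_i\}.$$
Let $d$ be the last index with $z_d\le1$. On $[z_i,z_{i+1}]$, the function $\max\{z,1-z\}$ is at least $1-2\eta$ times its value at $z_i$. Hence
$$\ln2=\int_0^1\frac{dz}{2\max\{z,1-z\}}\le\frac{(d+1)\eta}{1-2\eta}.$$
So $d-1\ge(\ln2)/\eta-2\ln2-2$, which exceeds $(\ln2)/\epsilon-4$ when $\eta$ is close enough to $\epsilon$.

Now raise $z_d$ to $1$. Use Appendix C.1 with $a_j=z_{d+1-j}-z_{d-j}$ and $1/K<\eta-\epsilon$. Let $X\subseteq[b]^d$ be a largest set with constant coordinate sum, so that $|X|\ge b^{d-1}/d$. The hypotheses are the loss vectors $p_x$ for $x\in X$.

For distinct $x,x'\in X$, pick $j$ with $x'_j>x_j$, and put $z=z_{d-j}$. Let $\mu$ put mass $1/(2\max\{z,1-z\})$ on $\tau_j(x)+1$. Put the remaining mass on $db+1$ if $z\ge1/2$, and on $1$ otherwise. Every step function equals $0$ at $db+1$ and $1$ at $1$. So (3) gives
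$$\mathbb E_\mu g_x=\tfrac12,\qquad\mathbb E_\mu g_{x'}\ge\tfrac12+\eta .$$
By Lemma 9, $p_x$ is the only hypothesis within $\epsilon$ of the best for $W_{x,1/2}$. The library must therefore contain all $|X|$ hypotheses.

### F.2 Upper Bound

Choose $\eta\in(0,\epsilon)$ so that $S=(\ln2)/\eta+3\ln2$ is less than $(\ln2)/\epsilon+3$. Take an integer $D\ge2/(\epsilon-\eta)$ and let $\mathcal F=\{t(h):h\in H\}$. We use the states of Appendix D.2. The *cost* of a state is the number of distinct proper prefixes of its strings. The library contains one hypothesis from each nonempty cell whose state has cost at most $SB$.

**Size.** The strings of such a state are in sorted order. Describe each by its length, the length of its common prefix with its predecessor, and its remaining bits. The remaining bits correspond to the distinct nonempty prefixes, so there are at most $SB+D$ in total. The library therefore has size at most
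$$(B+1)^{2D}\,2^{SB+D}=O\big((\log n)^{(\ln2)/\epsilon+3}\big).$$

**Accuracy.** Fix $W$ and a best hypothesis $h$. Put $t=t(h)$ and $v=\rho_W(\phi_t)$. For $u\in[0,1]$, define
$$\lambda_u(z)=\eta\left[u\,\frac{z+\eta}{v+\eta}+(1-u)\,\frac{1-z+\eta}{1-v+\eta}\right].$$
This affine function is positive on $[0,1]$, has slope at least $-1$, and equals $\eta$ at $v$.

For a dyadic interval $J$, let $c(J)$ be the fraction of the $t_j$ in $J$, and let $z(J)$ be the fraction above $J$. Start from $\{0,\dots,2^B-1\}$, and bisect an interval $J$ whenever $|J|>1$ and $c(J)>\lambda_u(z(J))$. The final intervals containing the $t_j$ define a state $\sigma$, whose cost is the number of bisections.

Let $t'\in\mathcal F_\sigma$, and let $s$ lie in a final interval $J$. Both $\phi_t(s)$ and $\phi_{t'}(s)$ lie in $[z(J),z(J)+c(J)]$, and they coincide if $|J|=1$. Since $z+\lambda_u(z)$ is nondecreasing,
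$$\phi_{t'}(s)\le\phi_t(s)+\lambda_u(\phi_t(s)).$$
This also holds for $s\ge2^B$, where both profiles vanish. Averaging over any $\mu\in M_W$ gives $\rho_W(\phi_{t'})\le v+\eta$. By Proposition 1, every hypothesis in the cell is within $\eta+2/D\le\epsilon$ of $h$.

**Cost.** It remains to find $u$ for which the cost is at most $SB$. Choose $u$ uniformly at random. Then $\lambda_u(z)$ is uniform on a positive, possibly degenerate, interval with upper endpoint $\eta/\omega(z)$, where
$$\omega(z)=\min\left\{\frac{v+\eta}{z+\eta},\ \frac{1-v+\eta}{1-z+\eta}\right\}.$$
So an interval with parameters $z,c$ is bisected with probability at most $\min\{1,c\,\omega(z)/\eta\}$. If $\omega_*$ is the minimum of $\omega$ on $[z,z+c]$, then
$$\min\Big\{1,\frac{c\,\omega(z)}\eta\Big\}\le\frac{c\,\omega_*}\eta+1-\frac{\omega_*}{\omega(z)}\le\frac1\eta\int_z^{z+c}\omega+\ln\frac{\omega(z)}{\omega_*}.$$

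At each depth, the ranges $[z(J),z(J)+c(J)]$ tile $[0,1]$. The function $\omega$ increases on $[0,v]$ and decreases on $[v,1]$. The logarithmic terms therefore sum to at most $\ln\frac{1+\eta}{v+\eta}$. Put $\alpha=v+2\eta$ and $\beta=1-v+\eta$. Integrating $\omega$ shows that the expected number $E$ of bisections at one depth satisfies
$$\begin{aligned}
\eta E&\le\alpha\ln\frac{1+\eta}{v+\eta}+\beta\ln\frac{1+\eta}\beta\\
&\le2\eta+\alpha\ln\frac{1+\eta}\alpha+\beta\ln\frac{1+\eta}\beta\\
&\le2\eta+(1+3\eta)\ln\frac{2(1+\eta)}{1+3\eta}\\
&\le(1+3\eta)\ln2 .
\end{aligned}$$
The second and fourth lines use $\ln x\le x-1$. The third uses concavity and $\alpha+\beta=1+3\eta$. Thus $E\le S$ at each of the $B$ depths, and some $u$ gives cost at most $SB$. ∎
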